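\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}

\begin{document}
\title{\Large\bf Recovering Jointly Sparse Signals via Dirac Combs:\\ A Linear Inverse Uncertainty Principle for Powers of Large Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

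\subsection*{\centering Abstract}
{\em
We determine the structure of signals that are exactly $k_1$-sparse in time and $k_2$-sparse in frequency, when the length $n=p^d$ is a power of a large prime. Every such signal is a linear combination of at most $(6d)^{2d}k_1k_2/n$ orthogonal Dirac combs. No condition is placed on the supports or on the amplitudes, and the linear dependence on $k_1k_2/n$ is best possible. It follows that, for bounded $d$, a polynomial-time greedy algorithm recovers all of these signals, stably under noise, from $O(\frac{k_1k_2}{n}\log n)$ Gaussian measurements. Whenever $k_1k_2\geq pn$, this is within a logarithmic factor of the best rate for any linear measurements and any decoder. At $k_1=k_2=\sqrt n$ the rate is $O(\log n)$, while minimizing a sum of two $\ell_1$ norms needs $\Omega(\sqrt n)$. For these lengths, this answers a question of Oymak and Hassibi. The bounds give nothing for small primes such as $p=2$.
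}

\begin{IEEEkeywords}
compressed sensing, uncertainty principle, Dirac comb, greedy algorithm, $p$-adic valuation
\end{IEEEkeywords}

\section{Introduction}
A $k$-sparse vector in $\Cb^n$ can be recovered efficiently from about $k\log(n/k)$ random linear measurements. Suppose that $\x$ has at most $k_1$ nonzero entries, and that its discrete Fourier transform $\D\x$ also has at most $k_2$. To use both facts, Oymak and Hassibi \cite{OH} proposed Joint Basis Pursuit,
\begin{equation}
\min_{\w}\ \|\w\|_1+\lambda\|\D\w\|_1\quad\text{s.t.}\quad\A\w=\A\x.\tag{JBP}
\end{equation}
For signals with periodic supports of comparable sizes, they showed that $O(\max\{k_1,k_2\}\log\log n)$ Gaussian measurements suffice. They also observed that JBP needs about $k/2$ measurements even for a single Dirac comb with $k$ teeth, although jointly sparse signals appear to be rare. They asked whether a greedy algorithm can do better. Two questions arise.
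\begin{itemize}
\item Which signals are sparse in both time and frequency?
\item Can an efficient algorithm recover them from a number of Gaussian measurements close to their degrees of freedom?
\end{itemize}
The natural parameter for both is
\[
K=k_1k_2/n .
\]

\noindent{\bf Background:} Donoho and Stark \cite{DS} proved that $K\geq1$ for every nonzero signal, with equality only for shifted and modulated Dirac combs. For prime $n$, Tao \cite{Tao} derived the stronger bound $k_1+k_2>n$ from a theorem of Chebotar\"ev, and Meshulam \cite{Mes} extended it to composite lengths. Extremal configurations have been studied for prime powers \cite{DVB} and for a few other groups \cite{BG}. These works concern the smallest possible supports. They do not describe the signals whose $K$ is far above the minimum.

On the algorithmic side, no convex combination of norms improves in order on the better of the individual norms \cite{OJFEH,KSJ}. In particular, JBP needs order $\min\{k_1,k_2\}$ measurements for a Dirac comb. For sparse and low-rank matrices, the corresponding gap has been closed with specially designed measurements \cite{BR}. Here the measurements remain Gaussian.

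\noindent{\bf Contributions:} We answer both questions for lengths $n=p^d$ with $p$ prime and $d$ bounded. Every exactly jointly sparse signal is a combination of $O(K)$ orthogonal Dirac combs, and hard thresholding over combs recovers it from $O(K\log n)$ Gaussian measurements. The bound on the number of combs is smaller than $\min\{k_1,k_2\}$ all the way up to sparsities proportional to $n$. For growing $d$ the results lose a factor $(6d)^{2d}$. A variant has no dependence on $d$, provided that $K\leq p^{O(1)}$ and $p$ is large. Powers of small primes and general composite lengths are not covered.

The proof follows the signal through the stages of the fast Fourier transform and measures the intermediate values $p$-adically. After the dense parts of the two supports are discarded, the smallest valuation is a nearly concave function of the stage. Sparsity in time makes its first slope small, and sparsity in frequency makes its last slope large. These facts are compatible only if all the remaining values are zero.

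\section{Problem Setup}
Except in Section \ref{ext}, $n=p^d$ with $p$ prime and $d\geq1$. Vectors are indexed by $\Zb_n$. Put $W=\exp(-2\pi\mathbf{i}/n)$ and
\[
\hat x(t)=\sum_{s\in\Zb_n}x(s)W^{st}=\sqrt n\,(\D\x)(t).
\]
Let $1\leq k_1,k_2\leq n$ be integers. We call $\x$ \emph{$(k_1,k_2)$-sparse} if $x$ and $\hat x$ have at most $k_1$ and $k_2$ nonzero entries. We assume $K\geq1$, since otherwise $\x=0$ by \cite{DS}.

Let $H_j=p^{d-j}\Zb_n$ be the subgroup of order $p^j$. Its cosets are said to have \emph{level} $j$. A coset of level $j\geq1$ is the union of $p$ cosets of level $j-1$, its \emph{children}. Any two cosets are nested or disjoint.

\begin{defn}
For a coset $I$ of level $j$ and $0\leq t<p^j$, the \emph{Dirac comb} $\cb_{I,t}$ has entries $p^{-j/2}W^{-st}$ for $s\in I$ and zero elsewhere. Let $\Mc_r$ be the set of linear combinations of at most $r$ combs whose supports are pairwise equal or disjoint.
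\end{defn}
There are $(d+1)n$ combs, including all spikes and all sinusoids. The combs with support $I$ form an orthonormal basis of $\Cb^I$. Hence the combs used by an element of $\Mc_r$ are orthogonal. They may have different levels.

\noindent{\bf Remark:} Lemmas stated without proof are proved in the appendix.

\subsection{Recovery Conditions for the Greedy Algorithm}
Let $\Pc_r(\w)$ be a point of $\Mc_r$ nearest to $\w$. Given $\y=\A\x+\z$, where $\A\in\Cb^{m\times n}$ and $\z$ is noise, we set $\x_0=0$ and iterate
\begin{equation}\label{alg}
\x_{i+1}=\Pc_r\big(\x_i+\A^*(\y-\A\x_i)\big).
\end{equation}
This is iterative hard thresholding for a union of subspaces \cite{Blu,BCDH}. The projection is a best basis search in the manner of \cite{CW}. The next two lemmas follow the standard arguments of those papers.

\begin{lem}\label{proj}
For $1\leq r\leq n$, the point $\Pc_r(\w)$ can be computed with $O(nr^2+dn\log n)$ arithmetic operations.
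\end{lem}

\begin{lem}\label{iht}
There are absolute constants $C,c>0$ such that the following holds. Let $\A$ have i.i.d.\ complex Gaussian entries of variance $1/m$, where $m\geq Cr\log n$. With probability at least $1-2e^{-cm}$, for all $\x\in\Mc_r$, all $\z$ and all $i$,
\begin{equation}\label{err}
\|\x_i-\x\|_2\leq2^{-i}\|\x\|_2+5\|\z\|_2 .
\end{equation}
\end{lem}
The task is therefore to show that a jointly sparse signal lies in $\Mc_r$ for a small $r$.

\section{Main Results}
Our constants depend on how many stages of the fast Fourier transform the proof has to examine.

\begin{defn}
An integer $L$ is an \emph{admissible depth} if one of the following holds.
\begin{itemize}
\item $L=d$.
\item $L=2w+7$ for an integer $w\geq0$ such that $K\leq p^w$ and $p\geq(6L)^4$.
\end{itemize}
\end{defn}

\begin{thm}\label{main}
Let $n=p^d$, let $L$ be an admissible depth, and put
\[
r=\min\Big\{n,\ \Big\lfloor(6L)^{2L}\,\frac{k_1k_2}{n}\Big\rfloor\Big\}.
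\]
Then every $(k_1,k_2)$-sparse signal belongs to $\Mc_r$.
\end{thm}

Lemmas \ref{proj} and \ref{iht} turn this directly into a recovery guarantee.

\begin{thm}\label{rec}
Let $n=p^d$ and $r$ be as in Theorem \ref{main}. Let $\A$ have i.i.d.\ complex Gaussian entries of variance $1/m$, where $m\geq Cr\log n$. With probability at least $1-2e^{-cm}$, the iteration \eqref{alg} satisfies \eqref{err} for all $(k_1,k_2)$-sparse $\x$ and all $\z$ simultaneously. Each iteration costs $O(mn+nr^2+dn\log n)$ operations.
\end{thm}

\noindent{\bf Remark:} For bounded $d$, we get $r=O(K)$ and $m=O(K\log n)$. The same holds for every $d$ if $K\leq p^{w}$, with $w$ fixed and $p$ large. In general, $r\leq n^{\epsilon}K$ as soon as $p\geq(6d)^{2/\epsilon}$.

\subsection{Signals with Equal Sparsities}
Fix $d$ and let $k_1=k_2=k$. Theorem \ref{rec} uses $O(\frac{k^2}{n}\log n)$ measurements. Compared with $k\log n$, this saves a factor $n/k$. For $n=p^2$ and $k=p$, which is the Dirac comb experiment of \cite{OH} with $k$ prime, it uses $O(\log n)$ measurements. For $k=n^{3/4}$, it uses $O(\sqrt n\log n)$.

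\subsection{Converse Results}
The linear dependence on $K$ cannot be improved in either theorem.

\begin{lem}\label{conv}
Suppose that $p^j\leq k_1$ and $p^{d-j}\leq k_2$ for some $0\leq j\leq d$. This holds whenever $K\geq p$. Then some $(k_1,k_2)$-sparse signal is not a combination of fewer than $K/4$ combs. Moreover, every matrix that is injective on the $(k_1,k_2)$-sparse signals has at least $K/4$ rows.
\end{lem}

Theorem \ref{main} concerns exact supports. The bound \eqref{err} also covers small perturbations of a jointly sparse signal, which can be absorbed into $\z$. We make no claim about signals that are only compressible in each basis separately, such as the discrete Gaussian of \cite{BLM}.

\section{Proof of Theorem \ref{main}}
Let $S_1$ and $S_2$ be the supports of $x$ and $\hat x$. We may assume $L\leq d$, because $d$ is admissible and $(6L)^{2L}$ is increasing. If $p<3L$, then $L=d$ and $n<(3d)^d$. In that case $r=n$ and there is nothing to prove. So assume $p\geq3L$ and put $g=\lfloor p/(3L)\rfloor$. Then
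\begin{equation}\label{gfacts}
p/g\leq6L,\qquad2g\leq p,\qquad2Lg<p-1\ \text{ if }L\geq2 .
\end{equation}

\subsection{Construction of $S_1^+,S_2^+$}
We work with the stages $j_0\leq j\leq j_1$, where $j_1=j_0+L$. If $L=d$, take $j_0=0$. Otherwise, let $j_0$ be the smallest integer in $[0,d-L]$ such that $j_0=d-L$ or $p^{L/4}k_1<p^{j_0+L-1}$.

Start from $S_1$. For $j=j_0+1,\dots,j_1$ in turn, add every coset of level $j$ in which the current set has density at least $g/p$. Call the result $S_1^+$. Obtain $S_2^+$ from $S_2$ in the same way, using the levels $d-j_1+1,\dots,d-j_0$. Each step multiplies the size by at most $p/g$, so
\begin{equation}\label{size}
|S_1^+|\leq(6L)^Lk_1,\qquad|S_2^+|\leq(6L)^Lk_2 .
\end{equation}

Call a time coset \emph{full} if it is contained in $S_1^+$, and \emph{light} otherwise. Use the same words for frequency cosets and $S_2^+$. The parent of a light coset is light. The construction has three properties.
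\begin{itemize}
\item[(a)] At each of the levels used above, a light coset meets the enlarged set in density less than $g/p$. In particular, it has fewer than $g$ full children.
\item[(b)] If $j_1<d$, all time cosets of level at least $j_1-1$ are light.
\item[(c)] If $j_0>0$, all frequency cosets of level at least $d-j_0-1$ are light.
\end{itemize}
For (a), a light coset was not added at its own step, and it is disjoint from all cosets added at that step or later. In (b) and (c) we have $L<d$, so $L=2w+7$ and $(6L)^L\leq p^{L/4}$. Then (b) follows from \eqref{size} and the choice of $j_0$. If $j_0>0$, minimality gives $k_1\geq p^{j_0+3L/4-2}$. Since $k_1k_2\leq p^{d+w}$,
\[
|S_2^+|\leq p^{L/4}k_2\leq p^{d-j_0+w+2-L/2}<p^{d-j_0-1},
\]
which is (c).

The values computed at stage $j$ of the fast Fourier transform are
\begin{align}
Z_j(s,t)&=\sum_{s'\in s+H_j}x(s')W^{s't}\label{zak}\\
&=p^{j-d}\,W^{st}\sum_{t'\in t+H_{d-j}}\hat x(t')W^{-st'} .\label{zak2}
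\end{align}
The second line follows from Fourier inversion. Up to a power of $W$, the number $Z_j(s,t)$ depends only on the time coset $s+H_j$ and the frequency coset $t+H_{d-j}$. We call $(s,t)$ \emph{$j$-light} if both cosets are light. The main step is the following.

\begin{lem}\label{vanish}
If $j_0\leq j\leq j_1$ and $(s,t)$ is $j$-light, then $Z_j(s,t)=0$.
\end{lem}

\subsection{$p$-adic Analysis}
We prove Lemma \ref{vanish} for every vector whose two supports are contained in $S_1$ and $S_2$. These vectors form a space defined by linear equations over $\Kb=\mathbb{Q}(W)$, and the conclusion is linear. So we may assume that $\x\in\Kb^n$.

Let $v$ be the valuation of $\Kb$ above $p$, scaled so that $v(p)=p-1$, with $v(0)=\infty$. Let $\Oc=\{v\geq0\}$. We use the following standard facts \cite{Was}. The residue field is $\Fb_p$. If $\xi$ is a root of unity of order $p^i>1$, then
\[
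v(1-\xi)=p^{1-i}.
\]
Consequently $(\xi^b-1)/(\xi-1)=1+\xi+\dots+\xi^{b-1}$ has residue $b \bmod p$. For a vector, a matrix or a polynomial, $v$ denotes the least valuation of an entry or coefficient.

Reduction modulo the prime above $p$ is the idea behind the proofs of Chebotar\"ev's theorem in \cite{Tao,Fre}. Our first tool is a quantitative form of that argument. It extends a bound on most entries of a vector to all of them.

\begin{lem}\label{erase}
Let $\zeta$ have order $p$, let $u\in\Kb^p$, and put $\tilde u(b)=\sum_{i=0}^{p-1}u_i\zeta^{ib}$. Let $\mu$ and $\alpha\geq g$ be real. Suppose that $v(u_i)\geq\mu-\alpha$ for all but at most $g$ indices $i$, and that $v(\tilde u(b))\geq\mu$ for at least $g$ values $b\in\Zb_p$. Then $v(u)\geq\mu-\alpha$.
\end{lem}

The second tool is an analogue of the three circles theorem for a transform of length $p^2$. This is where it matters that the group is cyclic.

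\begin{lem}\label{three}
Let $\eta\in\Kb$ have order $p^2$, and let $\zeta=\eta^p$. For $u\in\Kb^{p^2}$ and $0\leq a,b<p$, put
\begin{equation}\label{rows}
\hat u(t)=\sum_{s=0}^{p^2-1}u_s\eta^{st},\qquad M(a,b)=\sum_{i=0}^{p-1}u_{a+pi}\,\zeta^{ib}.
\end{equation}
Then $2v(M)\geq v(u)+v(\hat u)-2$.
\end{lem}

In this notation $\hat u(b+pi)=\sum_a\eta^{ab}M(a,b)\zeta^{ai}$, and hence
\begin{equation}\label{cols}
\eta^{ab}M(a,b)=\frac1p\sum_{i=0}^{p-1}\hat u(b+pi)\,\zeta^{-ai}.
\end{equation}

Now define
\[
\mu_j=\min\{v(Z_j(s,t)):(s,t)\text{ is $j$-light}\},
\]
where an empty minimum is $\infty$. We have to show that $\mu_j=\infty$ for $j_0\leq j\leq j_1$.

\subsubsection{The first and last slopes}
Sparsity gives the following bounds at the two ends.

\begin{lem}\label{ends}
We have $\mu_{j_0}\geq\mu_{j_0+1}-g$ and $\mu_{j_1}\geq\mu_{j_1-1}+p-1-g$.
\end{lem}
When $L=d$ this is immediate. Indeed $Z_0(s,t)=x(s)W^{st}$ and $Z_d(s,t)=\hat x(t)$, so $\mu_0=\mu_d=\infty$.

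\subsubsection{Near concavity}
For $j_0<j<j_1$ with $\mu_j<\infty$, define the finite numbers
\begin{align*}
\alpha_j&=\max\{g,\ \mu_j-\mu_{j-1}\},\\
\beta_j&=\max\{g,\ p-1-(\mu_{j+1}-\mu_j)\}.
\end{align*}

\begin{lem}\label{concave}
For such $j$, we have $\alpha_j+\beta_j\geq p-1-2g$.
\end{lem}

\begin{proof}
Translating and modulating $\x$ translates the sets $S_i$ and $S_i^+$. It also translates the arrays $Z_j$, up to powers of $W$. So we may assume that $(0,0)$ is $j$-light and that $v(Z_j(0,0))=\mu_j$.

Put $\eta=W^{p^{d-2}}$ and $u_s=Z_{j-1}(p^{d-j-1}s,0)$ for $0\leq s<p^2$. By \eqref{zak} and \eqref{rows},
\begin{align*}
\eta^{ab}M(a,b)&=Z_j(p^{d-j-1}a,\ p^{j-1}b),\\
\hat u(t)&=Z_{j+1}(0,\ p^{j-1}t).
\end{align*}
The index $a$ labels the children of the light time coset $H_{j+1}$, and the indices $a+pi$ label the children of child $a$. In the same way, $b$ and $b+pi$ label the children and grandchildren of the light frequency coset $H_{d-j+1}$.

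Let $A$ and $B$ be the sets of those $a$ and $b$ that label light children. Both contain $0$. By (a), the numbers $e_1=p-|A|$ and $e_2=p-|B|$ are at most $g-1$. In particular $|A|,|B|\geq g$. On $A\times B$ we have $v(M(a,b))\geq\mu_j$.

Fix $a\in A$. By (a), for all but at most $g$ values of $i$,
\[
v(u_{a+pi})\geq\mu_{j-1}\geq\mu_j-\alpha_j .
\]
Lemma \ref{erase}, applied to \eqref{rows}, gives
\begin{equation}\label{left}
v(u_{a+pi})\geq\mu_j-\alpha_j\quad\text{for all $a\in A$ and all $i$.}
\end{equation}
Next fix $b\in B$. For all but at most $g$ values of $i$,
\[
v\big(\hat u(b+pi)/p\big)\geq\mu_{j+1}-(p-1)\geq\mu_j-\beta_j .
\]
Lemma \ref{erase}, applied to \eqref{cols} with the root $\zeta^{-1}$, gives
\begin{equation}\label{right}
v(\hat u(b+pi))\geq\mu_j-\beta_j+p-1
\end{equation}
for all $b\in B$ and all $i$.

We know nothing about the full rows and columns, so we remove them with two filters. Put
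\[
f_1(z)=\prod_{a\notin A}(z-\zeta^a),\qquad f_2(z)=\prod_{b\notin B}(z-\zeta^b).
\]
Then $v(f_1(\zeta^a))=e_1$ for $a\in A$, and $v(f_2(\zeta^b))=e_2$ for $b\in B$. The map $u\mapsto M$ is invertible. Let $u'$ be the vector whose matrix is
\[
M'(a,b)=f_1(\zeta^a)f_2(\zeta^b)M(a,b).
\]

By \eqref{rows}, multiplying row $a$ entrywise by $\zeta^b$ cyclically shifts the sequence $(u_{a+pi})_i$. Thus $(u'_{a+pi})_i$ equals $f_1(\zeta^a)$ times an $\Oc$-linear combination of shifts of that sequence. It is zero if $a\notin A$. Likewise, by \eqref{cols}, the sequence $(\hat u'(b+pi))_i$ equals $f_2(\zeta^b)$ times an $\Oc$-linear combination of shifts of $(\hat u(b+pi))_i$. Therefore \eqref{left} and \eqref{right} give
\begin{align*}
v(u')&\geq e_1+\mu_j-\alpha_j,\\
v(\hat u')&\geq e_2+\mu_j-\beta_j+p-1 .
\end{align*}
On the other hand, $v(M')\leq v(M'(0,0))=e_1+e_2+\mu_j$. Lemma \ref{three}, applied to $u'$, now yields
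\[
\alpha_j+\beta_j\geq p-3-e_1-e_2\geq p-1-2g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{vanish}]
If $L=1$, then $d=1$ and $\mu_0=\mu_1=\infty$. Let $L\geq2$, and suppose that $\mu_j<\infty$ for some $j_0<j<j_1$. At the first such index we have $\alpha_j=g$, either because $\mu_{j-1}=\infty$ or by Lemma \ref{ends}.

Suppose inductively that $j<j_1$, that $\mu_j<\infty$, and that
\[
\alpha_j\leq\big(2(j-j_0)-1\big)g .
\]
Then $\alpha_j\leq(2L-3)g$. By Lemma \ref{concave} and \eqref{gfacts},
\[
\beta_j\geq p-1-(2L-1)g>g .
\]
So the maximum that defines $\beta_j$ is attained by its second term. Hence $\mu_{j+1}<\infty$, and
\[
\mu_{j+1}-\mu_j=p-1-\beta_j\leq\alpha_j+2g .
\]
The induction therefore continues up to $j=j_1-1$, where it gives $\beta_{j_1-1}>g$. This contradicts the second inequality of Lemma \ref{ends}.

Thus $\mu_j=\infty$ for $j_0<j<j_1$. Lemma \ref{ends} then gives $\mu_{j_0}=\mu_{j_1}=\infty$ as well.
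\end{proof}

\subsection{Counting the Combs}
We return to the original $\x\in\Cb^n$. It vanishes on every light time coset of level $j_0$. For $j_0=0$, this holds because $S_1\subseteq S_1^+$. For $j_0>0$, property (c) and Lemma \ref{vanish} show that all Fourier coefficients of $\x$ on such a coset are zero. So $\x$ is supported on the maximal full time cosets of level at least $j_0$. These cosets are disjoint.

Let $I=s+H_j$ be one of them. We claim that $Z_j(s,t)=0$ whenever the frequency coset $t+H_{d-j}$ is light.

If $j\geq j_1$, then (b) forces $j=j_1=d$. The claim then says that $\hat x$ vanishes outside $S_2^+$, which is true.

If $j<j_1$, the parent of $I$ is light. For $0\leq a<p$, put $u_a=Z_j(s+p^{d-j-1}a,\,t)$. With $\zeta=W^{n/p}$,
\[
\sum_{a=0}^{p-1}u_a\zeta^{ab}=W^{-sp^jb}\,Z_{j+1}(s,\,t+p^jb).
\]
By (a) and Lemma \ref{vanish}, both $u$ and its $p$-point transform have fewer than $g$ nonzero entries. For a nonzero vector of prime length $p$, these two counts add up to at least $p+1$ \cite[Theorem 1.1]{Tao}. Since $2g\leq p$, we get $u=0$, and the claim follows.

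The coefficient of $\cb_{I,t}$ in the restriction of $\x$ to $I$ is $p^{-j/2}Z_j(s,t)$. By the claim, at most $|S_2^+|/p^{d-j}=|I|\,|S_2^+|/n$ of these coefficients are nonzero. Summing over $I$ and using \eqref{size}, the number of combs is at most
\[
\frac{|S_1^+|\,|S_2^+|}{n}\leq(6L)^{2L}\,\frac{k_1k_2}{n}.
\]
It is also at most $n$. This proves Theorem \ref{main}.\qed

\section{Extension to Other Lengths}\label{ext}
The results carry over to lengths with one dominant prime power factor. For general $n$, a Dirac comb is a normalized character restricted to a coset of a subgroup of $\Zb_n$.

\begin{cor}
Let $n=qp^d$, with $p$ prime and $q\geq1$ an integer. Every $(k_1,k_2)$-sparse signal is a combination of at most $q(6d)^{2d}K$ orthogonal Dirac combs. With $O(q(6d)^{2d}K\log n)$ Gaussian measurements, the guarantee \eqref{err} holds for all these signals with probability at least $1-2e^{-cm}$, at polynomial cost per iteration.
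\end{cor}

\begin{proof}
For $0\leq a<q$, the subsequence $i\mapsto x(a+qi)$ has length $p^d$ and at most $k_2$ frequencies. The time sparsities of these subsequences add up to at most $k_1$. Apply Theorem \ref{main} to each of them with $L=d$, and add the bounds.

For recovery, use the $(d+1)n$ combs supported inside cosets of $q\Zb_n$. The proofs of Lemmas \ref{proj} and \ref{iht} apply, with one more step that distributes the budget $r$ among the $q$ cosets.
\end{proof}

We do not know whether a bound linear in $K$ holds for $n=2^d$, or for a product of two primes of similar size. In the first case, the constant factor lost at each level in \eqref{size} is too costly. In the second, no single prime controls both stages of the transform.

\section{Appendix}

\subsection{Proof of Lemma \ref{erase}}
Suppose that $v(u)<\mu-\alpha$. Divide $u$ by an entry of least valuation, and shift $\mu$ accordingly. Then $v(u)=0$ and $\mu>\alpha\geq g$. At most $g$ entries of $u$ are units.

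Put $\pi=\zeta-1$ and $y_b=(\zeta^b-1)/\pi$, which has residue $b$. Expanding $\zeta^{ib}=(1+\pi y_b)^i$ gives
\[
\tilde u(b)=\sum_{\ell=0}^{p-1}c_\ell\,y_b^\ell,\qquad c_\ell=\pi^\ell\sum_{i=0}^{p-1}\binom i\ell u_i .
\]
The polynomials $\binom X\ell$ with $\ell<g$ span all polynomials of degree less than $g$ over $\Fb_p$. Some polynomial of degree less than $g$ is nonzero at exactly one of the indices where $u_i$ is a unit. Hence $\sum_i\binom i\ell u_i$ is a unit for some $\ell<g$. It follows that $\rho=\min_\ell v(c_\ell)\leq g-1$. For $\ell\geq g$, we have $v(c_\ell)\geq\ell>\rho$.

Divide $\sum_\ell c_\ell Y^\ell$ by a coefficient of valuation $\rho$ and pass to the residue field. The result is a nonzero polynomial of degree less than $g$. So $v(\tilde u(b))=\rho<\mu$ for all but at most $g-1$ values of $b$. This contradicts the hypothesis.\qed

\subsection{Proof of Lemma \ref{three}}
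Let $U(z)=\sum_su_sz^s$. Then $\hat u(t)=U(\eta^t)$, and $\sum_aM(a,b)z^a$ is the remainder of $U$ modulo $z^p-\zeta^b$. Write $U$ in Newton form,
\[
U=\sum_{\ell=0}^{p^2-1}c_\ell N_\ell,\qquad N_\ell(z)=\prod_{t=0}^{\ell-1}(z-\eta^t).
\]
The $N_\ell$ are monic with coefficients in $\Oc$, so $v(c_\ell)\geq v(u)$. The coefficient $c_\ell$ is also a divided difference,
\[
c_\ell=\sum_{t=0}^{\ell}\frac{\hat u(t)}{\prod_{0\leq t'\leq\ell,\ t'\neq t}(\eta^t-\eta^{t'})}.
\]
Each denominator has $\ell$ factors. Those with $t'\equiv t\pmod p$ have valuation $1$, and there are at most $\ell/p$ of them. The others have valuation $1/p$. So $v(c_\ell)\geq v(\hat u)-2\ell/p$. Averaging the two bounds gives
\begin{equation}\label{newton}
v(c_\ell)\geq\tfrac12\big(v(u)+v(\hat u)\big)-\ell/p .
\end{equation}

Now fix $b$ and put $Y=z-\eta^b$. We have $Y^p\equiv z^p-\zeta^b$ modulo $p\,\Oc[z]$, and $v(p)\geq1$. So the remainder of $Y^i$ modulo $z^p-\zeta^b$ has valuation at least $\lfloor i/p\rfloor\geq i/p-1$. In
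\[
N_\ell=\prod_{t=0}^{\ell-1}\big(Y+(\eta^b-\eta^t)\big),
\]
the coefficient of $Y^i$ has valuation at least $(\ell-i)/p$. Hence the remainder of $N_\ell$ has valuation at least $\ell/p-1$. Together with \eqref{newton}, this proves the lemma.\qed

\subsection{Proof of Lemma \ref{ends}}
If $j_0=0$, then $\mu_{j_0}=\infty$ and the first inequality holds. Let $j_0>0$. Let $I'=s_0+H_{j_0}$ be a light time coset and let $I$ be its parent. By (a), the number $N=|S_1\cap I|$ is less than $gp^{j_0}$. We may assume that $S_1\cap I'$ is nonempty, since otherwise $Z_{j_0}(s_0,\cdot)=0$.

Put $\xi=W^{p^{d-j_0-1}}$, so that $v(\xi-1)=p^{-j_0}$. For $s\in I$, put
\[
y_s=\frac{W^{s-s_0}-1}{\xi-1}\in\Oc .
\]
The residue of $y_s$ is zero exactly when $s\in I'$. So the monic polynomials
\[
\prod_{s\in S_1\cap I'}(Y-y_s)\qquad\text{and}\qquad\prod_{s\in(S_1\cap I)\setminus I'}(Y-y_s)
\]
have unit resultant, and they are comaximal in $\Oc[Y]$. By the Chinese remainder theorem, there is $Q\in\Oc[Y]$ of degree less than $N$ such that $Q(y_s)=1$ on $S_1\cap I'$ and $Q(y_s)=0$ on the rest of $S_1\cap I$.

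Expand $Q(y_s)=\sum_{\ell<N}q_\ell W^{\ell s}$. The coefficients $q_\ell$ do not depend on $s$, and $v(q_\ell)\geq-Np^{-j_0}\geq-g$. By \eqref{zak},
\[
Z_{j_0}(s_0,t)=\sum_{\ell<N}q_\ell\,Z_{j_0+1}(s_0,t+\ell).
\]
By (c), every pair $(s_0,t+\ell)$ is $(j_0+1)$-light. Hence $\mu_{j_0}\geq\mu_{j_0+1}-g$.

For the second inequality, exchange the roles of $x$ and $\hat x$, replace $W$ by $W^{-1}$, and use (b) in place of (c). By \eqref{zak2}, the minima for $\hat x$ are $\mu'_\ell=\mu_{d-\ell}+\ell(p-1)$. The argument above gives $\mu'_{d-j_1}\geq\mu'_{d-j_1+1}-g$, which is the required inequality.\qed

\subsection{Proof of Lemma \ref{proj}}
The combs used by an element of $\Mc_r$ are orthonormal. So we must choose at most $r$ combs, with equal or disjoint supports, that maximize $\sum|\langle\w,\cb_{I,t}\rangle|^2$.

Let $E(I,\ell)$ be the maximum when at most $\ell$ combs are used, all supported inside the coset $I$. Either all of them have support $I$, or each is supported inside a child of $I$. In the first case, the best value is the sum of the $\min\{\ell,|I|\}$ largest numbers $|\langle\w,\cb_{I,t}\rangle|^2$. In the second case it is
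\[
\max_{\ell_1+\dots+\ell_p=\ell}\ \sum_{a=1}^pE(I_a,\ell_a),
\]
where $I_1,\dots,I_p$ are the children.

Computing and sorting all comb coefficients takes $O(dn\log n)$ operations. The second maximum is found for all $\ell\leq r$ by adding the children one at a time, at cost $O(r^2)$ per child. There are fewer than $2n$ cosets. Backtracking from $E(\Zb_n,r)$ gives the optimal combs.\qed

\subsection{Proof of Lemma \ref{iht}}
For a fixed unit vector $\h$, the variable $2m\|\A\h\|_2^2$ is chi-squared with $2m$ degrees of freedom. So $|\|\A\h\|_2^2-1|\leq1/8$, except with probability $2e^{-c_1m}$ for an absolute constant $c_1>0$.

The unit sphere of a subspace $V$ spanned by at most $3r$ combs has a $1/4$-net of size at most $9^{6r}$. The norm of a Hermitian form on $V$ is at most twice its largest absolute value on the net \cite[Lemmas 5.2 and 5.4]{Ver}. There are at most $((d+1)n)^{3r}\leq n^{6r}$ such nonzero subspaces. By a union bound, with the stated probability,
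\[
\|P_V(\A^*\A-\Ib)P_V\|\leq1/4
\]
for all of them, where $P_V$ is the orthogonal projection onto $V$.

Let $\w=\x_i+\A^*(\y-\A\x_i)$ and $\h=\x_{i+1}-\x$. Since $\x\in\Mc_r$, we have $\|\w-\x_{i+1}\|_2\leq\|\w-\x\|_2$. This rearranges to $\|\h\|_2^2\leq2\,\mathrm{Re}\langle\h,\w-\x\rangle$. Also
\[
\w-\x=(\Ib-\A^*\A)(\x_i-\x)+\A^*\z .
\]
The vectors $\x$, $\x_i$ and $\x_{i+1}$ lie in a common subspace $V$ as above. Therefore
\[
\|\h\|_2\leq\tfrac12\|\x_i-\x\|_2+\sqrt5\,\|\z\|_2 ,
\]
and \eqref{err} follows by induction.\qed

\subsection{Proof of Lemma \ref{conv}}
If $K\geq p$, take $j=\lfloor\log_pk_1\rfloor$. Then $k_2=Kn/k_1>p^{d-j}$, so the hypothesis holds.

Choose $\lfloor k_1/p^j\rfloor$ cosets $I$ of level $j$, and $\lfloor k_2/p^{d-j}\rfloor$ values $0\leq t<p^j$. The transform of $\cb_{I,t}$ is supported on $t+H_{d-j}$. So every vector in the span of the chosen combs is $(k_1,k_2)$-sparse. These are the signals with periodic supports considered in \cite{OH}.

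The chosen combs are orthonormal, and there are at least $K/4$ of them. Their span is not covered by finitely many subspaces of smaller dimension, which gives the first claim. A matrix that is injective on this span has at least $K/4$ rows, which gives the second.\qed

\end{document}
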